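# Automata-Conditioned Reinforcement Learning without Discounting: Provably Correct State Embeddings and a Characterization of Learnability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Automata-conditioned reinforcement learning (RL) aims at one policy that maximizes the probability of satisfying any temporal task supplied at runtime. Its existing guarantee concerns a discounted proxy, and the undiscounted objective is not learnable in general. We determine when it is learnable. A class of environments is learnable for all $\omega$-regular tasks if and only if it is learnable for randomized reach-avoid tasks, and if and only if its dynamics can be estimated in an explicit relative-error distance. The main step is a theorem on state embeddings: if a latent model of rank $d$ has relative error $\eta$, then planning in it loses $O(nd\eta)$ on every task with $n$ automaton states. This bound is tight and involves neither a horizon nor the number of states. We also find the tabular minimax sample complexity up to a logarithm, and give a polynomial guarantee for noisy nonlinear systems of fixed dimension.

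## 1. Introduction

Automata give an unambiguous way to tell an agent what to do. Yalcinkaya et al. (2024) condition a policy on an embedding of a Deterministic Finite Automaton (DFA), and observe that training on tasks derived from reach-avoid problems generalizes to other tasks. Yalcinkaya et al. (2025) show that this problem is Probably Approximately Correct (PAC)-learnable, and use bisimulation to argue that their embeddings lose no information about the task.

That guarantee grows with the number of environment states, the number of DFAs, and the effective horizon $1/(1-\gamma)$. The last dependence is the most serious. The intended objective is the probability of satisfaction, which has no discount. A task with $n$ states can take time exponential in $n$ to resolve, so a polynomial horizon is no substitute. Yet without a horizon, even reachability is not PAC-learnable over all finite environments (Yang et al., 2022; Alur et al., 2022).

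We therefore ask in which environments undiscounted temporal tasks can be learned, and what an agent must know in order to solve them all. The answer is that it must know the transition probabilities up to small *relative* error, except on transitions that no policy is likely ever to take. The accuracy needed depends only on the size of the automaton and the rank of the dynamics.

**Contributions.** Theorem 1 in Section 3 characterizes learnability and shows that reach-avoid tasks are complete for the problem. It rests on Theorem 2 in Section 4, a tight correctness guarantee for state embeddings. Section 5 proves that the tabular sample complexity is $\tilde\Theta(n^2|S|^3|A|/(p_{\min}\epsilon^2))$ and gives a polynomial bound for continuous systems.

**Related Work.** With a finite horizon, the number of tasks can be removed from the bounds by learning a model (Lin and Zhang, 2024). Without one, PAC results for finite environments assume a smallest positive transition probability $p_{\min}$ (Ashok et al., 2019; Voloshin et al., 2022) or a time scale for the task (Fu and Topcu, 2014; Perez et al., 2024; Svoboda et al., 2024). Other guarantees are asymptotic (Palasamudram et al., 2026). These works give sufficient conditions on the environment. To our knowledge, no necessary and sufficient condition was known.

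The closest results to Theorem 2 are the entrywise perturbation bounds of O'Cinneide (1993), Solan (2003) and Chatterjee (2012). Bounds of this type were used for learning by Křetínský et al. (2018) and Zhang et al. (2022). They give an error of $O(n|S|\eta)$, which already yields the upper half of Theorem 3. We replace $|S|$ by the rank, using a different argument. For independent observations, the dependence on $n$ goes back to Hellman and Cover (1970). For continuous systems, the infinite-horizon error bounds of Tkachev and Abate (2014) depend on an absorption time.

Ferns et al. (2004) bound discounted values by bisimulation metrics, and Chatzikokolakis et al. (2014) study a multiplicative variant for privacy. Richens et al. (2025) recover an additively accurate model from an agent that solves long multi-step goals. Lemma 1 borrows their idea of reading the model off the agent's first choice, and obtains relative accuracy.

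## 2. Background

**Notation.** We write $\Delta(X)$ for the distributions on $X$, $\mathbb I\{\cdot\}$ for an indicator, and $y_+=\max\{y,0\}$. Given $n$ and $d$, we put $K=2^{15}nd$. Constants are not optimized.

### 2.1 Markov Decision Processes

**Definition 1 (Markov Decision Process).** A Markov Decision Process (MDP) $\mathcal M=\langle S,A,P,s_0\rangle$ has a measurable state space $S$, a finite action set $A$, a kernel $P:S\times A\to\Delta(S)$, and a start state $s_0$. Each $P(s,a)$ is a **row**. If $S$ is finite, $P(e)$ denotes the probability of the **transition** $e=(s,a,s')$.

**Definition 2 (Relative Rank).** A finite MDP has **relative rank** at most $d$ if some subspace of $\mathbb R^S$ of dimension at most $d$ contains, for every row $P(s,a)$, a vector $\nu\ge0$ with $\nu\le P(s,a)\le2\nu$.

The relative rank is at most the rank of the transition matrix, and hence at most $|S|$.

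### 2.2 Automata Tasks

**Definition 3 (Task).** A **task of size $n$** consists of:

- an automaton $\langle Q,\Sigma,\delta,q_0,u\rangle$ with $Q=\{1,\dots,n\}$, a finite alphabet $\Sigma$, transitions $\delta:Q\times\Sigma\to Q$, and payoffs $u:Q\to[0,1]$;
- a measurable labeling $L:S\to\Sigma$;
- an **exit rule** $b^\top,b^\bot:Q\times S\times A\times S\to[0,1]$ with $b^\top+b^\bot\le1$.

When transition $e=(s,a,s')$ is taken in automaton state $q$, the run stops with payoff $1$ with probability $b^\top(q,e)$, and with payoff $0$ with probability $b^\bot(q,e)$. Otherwise the automaton moves to $\delta(q,L(s'))$. A run that never stops earns $u(q)$, where $q$ is the largest automaton state visited infinitely often. A **reach-avoid task** has $n=1$ and $u=0$, so it is just an exit rule.

Tasks without exits include deterministic parity automata, and thus all $\omega$-regular and Linear Temporal Logic specifications. They include the plan DFAs of Yalcinkaya et al. (2025), with payoffs $1$, $0$ and $1/2$ for accepting, rejecting and undecided states. Discounting such a DFA amounts to exiting undecided states with probability $1-\gamma$, split equally between the two payoffs.

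A policy may be randomized and depend on the history. Its expected payoff is $V^\pi_{\mathcal M}$, and the supremum over policies is $V^*_{\mathcal M}$. A **positional** policy is a map $S\times Q\to A$. In a finite MDP, every task has an optimal positional policy (Gimbert, 2007), since its payoff on the product is prefix-independent and submixing.

## 3. Undiscounted Automata-Conditioned Reinforcement Learning

Let $\mathcal C$ be a class of MDPs that share finite sets $S,A$ and a start state.

**Assumption 1.** We have $|A|\ge2$. In every MDP of $\mathcal C$, no transition enters $s_0$, and $P(s_0,a)$ does not depend on $a$.

Thus $s_0$ is a dummy state that draws the initial state. Fix a failure probability $p$ and any way of collecting data, such as a simulator, episodes with resets, or an offline sample.

**Definition 4 (Sample Complexity).** A learner observes $N$ transitions and then outputs a policy for each task of size at most $n$. Let $N_n(\epsilon)$ be the least $N$ for which some learner, in every $\mathcal M\in\mathcal C$, makes all these policies $\epsilon$-optimal simultaneously with probability at least $1-p$. Define $N_{\rm RA}(\epsilon)$ likewise for reach-avoid tasks.

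### 3.1 PAC-Learnability of the Undiscounted Problem

We compare environments by the following distance, which does not refer to tasks.

**Definition 5 (Relative Distance).** Given MDPs $\mathcal M,\mathcal M'$, a transition $e$ is **$\theta$-discrepant** if
$$\max\{P(e),P'(e)\}>(1+\theta)\min\{P(e),P'(e)\}.$$
Let $\operatorname{dist}(\mathcal M,\mathcal M')$ be the infimum of those $\theta\in(0,1]$ for which, in both MDPs, every policy has probability at most $\theta$ of ever taking a $\theta$-discrepant transition.

Let $N_{\rm est}(\theta)$ be the number of observed transitions needed to output, for every $\mathcal M\in\mathcal C$, an MDP within distance $\theta$ of $\mathcal M$ with probability at least $1-p$. The next two lemmas say that reach-avoid tasks control this distance, and that this distance controls every task.

**Lemma 1.** *Let $\mathcal M,\mathcal M'\in\mathcal C$. If every reach-avoid task has a policy that is $\epsilon$-optimal in both, then $\operatorname{dist}(\mathcal M,\mathcal M')\le12\sqrt\epsilon$.*

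**Lemma 2.** *If $\mathcal M$ has relative rank at most $d$, then for every $\mathcal M'$, every task of size $n$, and every positional $\pi$,*
$$|V^\pi_{\mathcal M}-V^\pi_{\mathcal M'}|\le7K\operatorname{dist}(\mathcal M,\mathcal M').$$

**Theorem 1.** *If every MDP in $\mathcal C$ has relative rank at most $d$, then for all $n\ge1$ and $\epsilon\in(0,1)$,*
$$N_{\rm est}(12\sqrt\epsilon)\;\le\;N_{\rm RA}(\epsilon)\;\le\;N_n(\epsilon)\;\le\;N_{\rm est}\!\left(\frac{\epsilon}{14K}\right).$$

All proofs are in the appendix. Since $d=|S|$ is always allowed, the theorem covers every class: either all three quantities are finite at every accuracy, or none is. The loss in accuracy is polynomial in $n$, $d$ and $1/\epsilon$. It involves neither $|S|$, $|A|$, the alphabet, nor any time scale.

The known impossibility of learning reachability is one instance. An absorbing state and a state that leaks with tiny probability are at distance $1$, but no fixed sample size tells all such pairs apart. The two lemmas also give a form of the generalization that motivates training on reach-avoid tasks.

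**Corollary 1.** *In the setting of Theorem 1, suppose we are given $\epsilon$-optimal policies for all reach-avoid tasks in an unknown $\mathcal M\in\mathcal C$. Without any interaction, they determine a $168K\sqrt\epsilon$-optimal policy for every task of size $n$.*

## 4. Provably Correct State Embeddings

In a large or continuous environment, an agent plans in a latent model.

**Problem 1.** Find a condition on a state encoder and a latent model under which planning in that model is near-optimal for every task of size $n$.

### 4.1 Relative Bisimulation

A small additive error does not suffice, as the leaking state shows. We use relative error.

**Definition 6 (Relative Bisimulation).** Let $\mathcal M$ be any MDP and $\hat{\mathcal M}=\langle Z,A,\hat P,z_0\rangle$ a finite one. A measurable encoder $\psi:S\to Z$ with $\psi(s_0)=z_0$ is an **$\eta$-bisimulation** if, for all $s,a,z'$,
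$$\left|P(s,a,\psi^{-1}(z'))-\hat P(\psi(s),a,z')\right|\le\eta\,\hat P(\psi(s),a,z').$$

Tasks and positional policies of $\hat{\mathcal M}$ are run in $\mathcal M$ through $\psi$. The encoded process need not be Markov, and $V^*_{\mathcal M}$ still ranges over policies that see the true states.

### 4.2 Planning in the Latent Model

The usual analysis adds up one error per time step, which gives nothing over an infinite run. We instead apply a slightly concave function to the values, so that the gain from Jensen's inequality pays for the error at every step. For a random variable $W$, the gain from a kink at $c$ is
$$J_W(c)=\mathbb E(W-c)_+-(\mathbb EW-c)_+=\min\{\mathbb E(W-c)_+,\ \mathbb E(c-W)_+\}.$$
Each kink distorts the values, so we can afford only a few. The key fact is that $O(d)$ kinks serve all rows at once.

**Lemma 3.** *Let $\hat{\mathcal M}$ have relative rank at most $d$, and let $w:Z\to[0,1]$. There is a set $C\subset[0,1]$ of at most $136d$ points with the following property. If $W=w(z')$ with $z'$ drawn from any row, then there are $c\in C$ and $m\in[0,1]$ with $\mathbb E|W-m|\le128\,J_W(c)$.*

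**Theorem 2.** *Let $\psi$ be an $\eta$-bisimulation from $\mathcal M$ to a finite MDP $\hat{\mathcal M}$ of relative rank at most $d$. For every task of size $n$ and every positional policy $\pi$ of $\hat{\mathcal M}$,*
$$|V^\pi_{\mathcal M}-V^\pi_{\hat{\mathcal M}}|\le K\eta\qquad\text{and}\qquad V^*_{\mathcal M}\le V^*_{\hat{\mathcal M}}+K\eta.$$
*Hence an optimal positional policy of $\hat{\mathcal M}$ is $2K\eta$-optimal in $\mathcal M$.*

This solves Problem 1. The order $nd\eta$ cannot be improved, as we show after the proof of Theorem 3. The bound does not involve $|Z|$, so the encoder may be refined freely as long as the relative rank stays bounded.

## 5. Sample Complexity

In this section the learner has a simulator, which returns a sample of $P(s,a)$ for any chosen pair.

**Theorem 3.** *Let $\mathcal C$ consist of all MDPs satisfying Assumption 1 whose positive transition probabilities are at least $p_{\min}$. Suppose $|S|\ge10$, $n\ge4$, $p_{\min}\le1/8$, $\epsilon\le1/320$ and $p\le1/10$. For absolute constants $c_1,c_2>0$,*
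$$c_1\frac{n^2|S|^3|A|}{p_{\min}\epsilon^2}\;\le\;N_n(\epsilon)\;\le\;c_2\frac{n^2|S|^3|A|}{p_{\min}\epsilon^2}\ln\frac{|S||A|}{p}.$$

The cost of the task space is therefore quadratic in the automaton size, although there are exponentially many automata. The lower bound holds even if the output policies keep learning after deployment.

Next let $S=[0,1]^m$ and
$$s'=\operatorname{clip}\big(f(s,a)+\sigma\xi\big),\qquad\xi\sim\mathcal N(0,I_m),$$
where $\operatorname{clip}$ projects each coordinate onto $[0,1]$. The map $f:S\times A\to S$ is unknown and $\Lambda$-Lipschitz in $s$ for the sup norm. The numbers $\Lambda\ge1$ and $\sigma\in(0,1]$ are known.

**Theorem 4.** *Let $\epsilon\in(0,1)$, $d=\lceil3m/\sigma^2\rceil^m$, $\alpha=\epsilon\sigma^2/(8mK)$ and $G=|A|\lceil\Lambda/\alpha\rceil^m$. After $O\big(G\sigma^2\alpha^{-2}\ln(mG/p)\big)$ queries, with probability at least $1-p$, one can output $\epsilon$-optimal policies for all exit-free tasks of size $n$, with arbitrary measurable labelings.*

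For fixed $m$, this is polynomial in $n$, $|A|$, $\Lambda$, $1/\sigma$ and $1/\epsilon$. Bounds through a time scale do not give this, because tasks here can take $\exp(\Omega(n/\sigma^2))$ steps. Neither does the classical bound $O(n|Z|\eta)$: a grid of mesh $\alpha$ has $\alpha^{-m}$ cells and relative error of order $\alpha$, so that bound does not tend to zero.

## 6. Conclusion

Undiscounted automata-conditioned RL is learnable exactly when the environment can be estimated in relative distance, and reach-avoid tasks already force this. Three limitations remain. The necessity direction uses randomized exits that depend on transitions. The reduction in Corollary 1 is not claimed to be computationally efficient. The explicit rates assume a simulator, and the continuous one is exponential in the dimension.

## References

- R. Alur, S. Bansal, O. Bastani, K. Jothimurugan. A framework for transforming specifications in reinforcement learning. *Principles of Systems Design*, 2022.
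- P. Ashok, J. Křetínský, M. Weininger. PAC statistical model checking for Markov decision processes and stochastic games. *CAV*, 2019.
- B. Awerbuch, R. Kleinberg. Adaptive routing with end-to-end feedback: distributed learning and geometric approaches. *STOC*, 2004.
- K. Chatterjee. Robustness of structurally equivalent concurrent parity games. *FoSSaCS*, 2012.
- K. Chatzikokolakis, D. Gebler, C. Palamidessi, L. Xu. Generalized bisimulation metrics. *CONCUR*, 2014.
- L. de Alfaro. *Formal Verification of Probabilistic Systems*. PhD thesis, Stanford, 1997.
- N. Ferns, P. Panangaden, D. Precup. Metrics for finite Markov decision processes. *UAI*, 2004.
- J. Fu, U. Topcu. Probably approximately correct MDP learning and control with temporal logic constraints. *RSS*, 2014.
- H. Gimbert. Pure stationary optimal strategies in Markov decision processes. *STACS*, 2007.
- S. Haddad, B. Monmege. Interval iteration algorithm for MDPs and IMDPs. *Theoretical Computer Science*, 2018.
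- M. Hellman, T. Cover. Learning with finite memory. *Annals of Mathematical Statistics*, 1970.
- J. Křetínský, G. Pérez, J.-F. Raskin. Learning-based mean-payoff optimization in an unknown MDP under omega-regular constraints. *CONCUR*, 2018.
- X. Lin, X. Zhang. Efficient reinforcement learning in probabilistic reward machines. arXiv:2408.10381, 2024.
- C. O'Cinneide. Entrywise perturbation theory and error analysis for Markov chains. *Numerische Mathematik*, 1993.
- A. Palasamudram, J. Svoboda, S. Bansal, K. Chatterjee. Reinforcement learning for reachability: guaranteeing asymptotic optimality. arXiv:2605.24740, 2026.
- M. Perez, F. Somenzi, A. Trivedi. A PAC learning algorithm for LTL and omega-regular objectives in MDPs. *AAAI*, 2024.
- J. Richens, D. Abel, A. Bellot, T. Everitt. General agents need world models. *ICML*, 2025.
- E. Solan. Continuity of the value of competitive Markov decision processes. *Journal of Theoretical Probability*, 2003.
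- J. Svoboda, S. Bansal, K. Chatterjee. Reinforcement learning from reachability specifications: PAC guarantees with expected conditional distance. *ICML*, 2024.
- I. Tkachev, A. Abate. Characterization and computation of infinite-horizon specifications over Markov processes. *Theoretical Computer Science*, 2014.
- C. Voloshin, H. Le, S. Chaudhuri, Y. Yue. Policy optimization with linear temporal logic constraints. *NeurIPS*, 2022.
- B. Yalcinkaya, N. Lauffer, M. Vazquez-Chanlatte, S. Seshia. Compositional automata embeddings for goal-conditioned reinforcement learning. *NeurIPS*, 2024.
- B. Yalcinkaya, N. Lauffer, M. Vazquez-Chanlatte, S. Seshia. Provably correct automata embeddings for optimal automata-conditioned reinforcement learning. *NeuS*, 2025.
- C. Yang, M. Littman, M. Carbin. On the (in)tractability of reinforcement learning for LTL objectives. *IJCAI*, 2022.
- Z. Zhang, X. Ji, S. Du. Horizon-free reinforcement learning in polynomial time: the power of stationary policies. *COLT*, 2022.

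## Appendix A. Proofs of Theorems and Lemmas

Lemma 2 uses Theorem 2, whose proof depends only on Lemma 3.

### Proof of Lemma 1

*The optimal values are close.* Let $b$ be a reach-avoid task whose exits at $s_0$ do not depend on the action. Write its optimal values in the two MDPs as $v+\Delta$ and $v-\Delta$, with $\Delta\ge0$. Modify $b$ so that one action at $s_0$ exits at once, with payoff $1$ with probability $v$. By Assumption 1, the other actions at $s_0$ still have optimal values $v\pm\Delta$.

Suppose the common $\epsilon$-optimal policy for the modified task takes the exiting action with probability $x$. It loses at least $x\Delta$ in one MDP and $(1-x)\Delta$ in the other. So $\Delta\le2\epsilon$, that is,
$$|V^*_{\mathcal M}(b)-V^*_{\mathcal M'}(b)|\le4\epsilon.\tag{1}$$

*Discrepant transitions are unlikely.* Let $\theta=12\sqrt\epsilon$, which we may assume is at most $1$. Let $E=\{e:P'(e)>(1+\theta)P(e)\}$. Let $r(s,a)$ and $r'(s,a)$ be the probabilities that $(s,a)$ produces a transition of $E$ in $\mathcal M$ and $\mathcal M'$. Then $r'\ge(1+\theta)r$. For $e=(s,a,s')$, define
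$$b^\top(e)=\tfrac12\mathbb I\{e\in E\},\qquad b^\bot(e)=\tfrac12r(s,a).$$
Let $\bar b$ be this rule with the two exits swapped. Both rules satisfy (1).

In $\mathcal M$ the two exits are equally likely at every step, so $b$ and $\bar b$ have the same optimal value $v$. In $\mathcal M'$, at every step, the exit $\top$ of $b$ is at least $1+\theta$ times as likely as its exit $\bot$. Therefore
$$v+4\epsilon\ge V^*_{\mathcal M'}(b)\ge(1+\theta)V^*_{\mathcal M'}(\bar b)\ge(1+\theta)(v-4\epsilon),$$
which gives $v\le12\epsilon/\theta$.

In either MDP, any policy exits with probability at most $V^*(b)+V^*(\bar b)\le2v+8\epsilon$. A policy that would take a transition of $E$ with probability $\rho$ exits with probability at least $\rho/2$. Hence $\rho\le4v+16\epsilon\le64\epsilon/\theta$.

Exchanging the two MDPs handles the remaining discrepant transitions. The total probability is at most $128\epsilon/\theta\le\theta$. ∎

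### Proof of Lemma 2

Let $\theta\le1$ satisfy the condition of Definition 5, and call a transition *regular* if it is not $\theta$-discrepant. Define $\mathcal M^\circ$ row by row. On discrepant transitions it agrees with $P$. It spreads the remaining mass over regular transitions in proportion to $P'$. This is well defined, since $P$ and $P'$ vanish on the same regular transitions.

Every entry of $P^\circ$ is within a factor $(1+\theta)^2$ of the entry of $P$. So the identity is a $3\theta$-bisimulation from $\mathcal M^\circ$ to $\mathcal M$, and Theorem 2 gives
$$|V^\pi_{\mathcal M^\circ}-V^\pi_{\mathcal M}|\le3K\theta.$$

Apply Theorem 2 again with the same automaton and labeling, with $u=0$, and with a sure exit to payoff $1$ on discrepant transitions as the only exit. It shows that in $\mathcal M^\circ$, the policy $\pi$ takes a discrepant transition with probability at most $\theta+3K\theta$.

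Conditioning the rows of $\mathcal M^\circ$ or of $\mathcal M'$ on regular transitions gives the same MDP, where rows with no regular mass are set arbitrarily. Each of $\mathcal M^\circ$ and $\mathcal M'$ can be coupled with that MDP until its own first discrepant transition. Hence
$$|V^\pi_{\mathcal M^\circ}-V^\pi_{\mathcal M'}|\le(\theta+3K\theta)+\theta.$$
The total is $(6K+2)\theta\le7K\theta$. Take the infimum over $\theta$. ∎

### Proof of Theorem 1 and Corollary 1

Given policies for all reach-avoid tasks, choose an MDP in $\mathcal C$ for which all of them are $\epsilon$-optimal, if there is one. When they are $\epsilon$-optimal in the true MDP, such a choice exists, and Lemma 1 places it within distance $12\sqrt\epsilon$. This proves the first inequality. The second holds because reach-avoid tasks have size $1$.

Given an estimate within distance $\theta$, output its optimal positional policy for each task. Apply Lemma 2 to this policy and to an optimal positional policy of the true MDP. The loss is at most $14K\theta$. This proves the third inequality, and $\theta=12\sqrt\epsilon$ gives the corollary. ∎

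### Proof of Lemma 3

*Nets.* Fix a weight $\omega:Z\to[0,\infty)$. For a nonnegative vector $\nu$ with $\sum_z\omega(z)\nu(z)>0$, let $\nu^\omega$ be the probability vector proportional to $\omega\nu$. We claim that for any $t>0$, some set of at most $2d/t$ points meets every closed interval $I$ such that $P^\omega(w\in I)\ge t$ for some row $P$.

The vectors $\nu^\omega$, with $\nu$ as in Definition 2, span a space of dimension at most $d$. Choose among them a basis of maximal volume, that is, a barycentric spanner (Awerbuch and Kleinberg, 2004). By Cramer's rule, each $\nu^\omega$ is a combination of the basis vectors with coefficients in $[-1,1]$. It is therefore entrywise at most their sum.

Also $P^\omega\le2\nu^\omega$. So one measure $\mu$ on $[0,1]$, of mass at most $2d$, dominates the law of $w$ under every $P^\omega$. The points at which $\mu([0,x])$ first reaches $t,2t,\dots$ meet every closed interval of $\mu$-mass at least $t$. This proves the claim.

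*The set $C$.* Let $\Gamma_1$ be the net for $\omega=1$ and $t=1/2$. Now let $\omega(z)$ be the distance from $w(z)$ to $\Gamma_1$, and let $\Gamma_2$ be the net for this weight and $t=1/32$. Then $\Gamma=\Gamma_1\cup\Gamma_2$ has at most $68d$ points. Let $C$ consist of $\Gamma$ and the midpoints of consecutive points of $\Gamma$.

For any $x<y$ in $\Gamma$, the set $C$ meets the middle half of $[x,y]$. Indeed, if $\Gamma$ misses the middle half, a single gap of $\Gamma$ inside $[x,y]$ covers it, and the midpoint of that gap lies in it.

*A fixed row.* The points $m$ with $\Pr(W\le m)\ge1/4$ and $\Pr(W\ge m)\ge1/4$ form a closed interval of probability at least $1/2$. Choose such an $m$ in $\Gamma_1$. If $\mathbb E|W-m|=0$, we are done. Otherwise, by symmetry, assume
$$B:=\mathbb E(W-m)_+\ge\tfrac12\mathbb E|W-m|>0.$$

Let $h>0$ be the largest number with $\mathbb E[(W-m)\mathbb I\{W-m\ge h\}]\ge B/4$. Values of $W-m$ above $h$ contribute less than $B/4$ to $B$. Values below $B/2$ contribute at most $B/2$. So the interval $I=[m+B/2,\,m+h]$ is nonempty, and
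$$\mathbb E[(W-m)\mathbb I\{W\in I\}]\ge B/4.$$

We claim that $\Gamma$ meets $[m+B/4,\,m+5h/4]$. Suppose $\Gamma_1$ does not. Then each $x\in I$ has distance at least
$$\min\{x-m-B/4,\ h/4\}\ge(x-m)/4$$
from $\Gamma_1$. Thus $\mathbb E[\omega\,\mathbb I\{W\in I\}]\ge B/16$. Since $m\in\Gamma_1$, we also have $\mathbb E\omega\le\mathbb E|W-m|\le2B$. Hence $P^\omega(w\in I)\ge1/32$, so $\Gamma_2$ meets $I$. This proves the claim.

Apply the middle-half property to $m$ and the point just found. It gives $c\in C$ with $B/16\le c-m\le15h/16$. Then
$$\mathbb E(c-W)_+\ge(c-m)\Pr(W\le m)\ge B/64.$$
When $W-m\ge h$, we have $W-c\ge(W-m)/16$. So $\mathbb E(W-c)_+\ge B/64$ as well. Therefore $J_W(c)\ge B/64\ge\mathbb E|W-m|/128$. ∎

### Proof of Theorem 2

Assume $K\eta<1$, as otherwise there is nothing to prove. The *product states* are the pairs $(z,q)$ and two absorbing exit states. Let $V$ be either $V^\pi_{\hat{\mathcal M}}$ or $V^*_{\hat{\mathcal M}}$, viewed as a function of the starting product state. In the first case run $\pi$ in $\mathcal M$, and in the second run an arbitrary policy. Let $x_t$ be the product state at time $t$.

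We show that the expected payoff is at most $V(x_0)+K\eta$. This gives the second inequality and half of the first. The other half follows by replacing $u$ with $1-u$ and swapping the exits.

*The potential.* For each $q$, apply Lemma 3 to $w_q(z')=V(z',\delta(q,L(z')))$. Let $C$ be the union of the $n$ resulting sets, and put
$$g(y)=y-128\eta\sum_{c\in C}(y-c)_+,\qquad\kappa=128\cdot136\,nd.$$
Since $\kappa\eta<1$, the function $g$ is nondecreasing and $1$-Lipschitz. On $[0,1]$ it satisfies $y-\kappa\eta\le g(y)\le y$.

*One step.* Condition on the history and the chosen action, with $x_t=(z,q)$. Write $\mathbb E$ for the expectation over the next step in $\mathcal M$, and $\hat{\mathbb E}$ for the same step in $\hat{\mathcal M}$. All quantities $J$ refer to $\hat{\mathbb E}$.

Let $Y=V(x_{t+1})$ and $W=w_q(z')$, where $z'$ is the next latent state. Let $\chi_t$ be the probability that this step exits in $\hat{\mathcal M}$. Then $\hat{\mathbb E}|Y-W|\le\chi_t$. Take $c$ and $m$ from Lemma 3.

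The law of the step in $\mathcal M$ has density in $[1-\eta,1+\eta]$ with respect to its law in $\hat{\mathcal M}$. Hence
$$\mathbb Eg(Y)-\hat{\mathbb E}g(Y)\le\eta\,\hat{\mathbb E}|g(Y)-g(m)|\le\eta\,\hat{\mathbb E}|W-m|+\eta\chi_t.$$
On the other hand, $J_Y\ge0$ everywhere and $J_Y(c)\ge J_W(c)-\chi_t$. So
$$g(\hat{\mathbb E}Y)-\hat{\mathbb E}g(Y)=128\eta\sum_{c'\in C}J_Y(c')\ge\eta\,\hat{\mathbb E}|W-m|-128\eta\chi_t.$$
In both cases $\hat{\mathbb E}Y\le V(x_t)$. Combining the two displays and using that $g$ is nondecreasing,
$$\mathbb Eg(V(x_{t+1}))\le g(V(x_t))+129\eta\chi_t.$$

*Summation.* Put $\chi_t=0$ after an exit. The exit probability in $\mathcal M$ is at least $(1-\eta)\chi_t\ge\chi_t/2$, and a run exits at most once. So $\sum_t\mathbb E\chi_t\le2$, and for every $t$,
$$\mathbb EV(x_t)\le V(x_0)+(\kappa+258)\eta\le V(x_0)+K\eta.\tag{2}$$

*The payoff.* We use the end-component argument of de Alfaro (1997). Consider the set $\mathcal E$ of pairs (product state, action) that occur infinitely often in the run. A product transition that is impossible in $\hat{\mathcal M}$ is impossible in $\mathcal M$. Every other one has conditional probability at least a fixed positive constant whenever its pair is played. By the conditional Borel–Cantelli lemma, $\mathcal E$ is almost surely closed and strongly connected in the product of $\hat{\mathcal M}$.

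Start $\hat{\mathcal M}$ at any state of $\mathcal E$ and choose uniformly among the actions that $\mathcal E$ allows. Almost surely, exactly the states of $\mathcal E$ recur, so this policy earns th
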